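# From $E^2$ to $E^{5/3}$: Order-Optimal Client-Edge Association Control for Hierarchical Federated Learning on a Common Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—In hierarchical federated learning (HFL), label skew pulls the cloud model away from centralized gradient descent. Liu, Zheng, Wu and Chen bound this weight divergence by upward and downward distribution divergences, which they reduce by choosing where mobile clients upload. We replace these terms by a *label exposure*, which records cancellation across edge rounds. For smooth losses with bounded, exact gradients and equally weighted clients, the resulting bound holds for every association schedule. For small step sizes it is tight within $O(\sqrt C)$, where $C$ is the number of classes.**

**We then determine the optimal control when $n$ clients follow the periodic mobility pattern on a common cycle of at most $n$ access points (APs). Let $E$ be the number of edge rounds per cloud round, and $N$ the mean number of clients on the stretch traveled in one edge round. Assume that this stretch is at least logarithmically long and a small part of the cycle, that an AP can serve $N$ clients, and that the label distributions are nondegenerate. With $I\ge2$ local steps, a small step size $\eta$ and $N\le E\le n^{3/2}/N^2$, the optimal worst-case expected divergence per cloud round is $\Theta(\eta^2I^2E^{5/3}/N^{2/3})$. An online rule attains this order, and knowing the current round's trajectories in advance does not improve it.**

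***Index Terms*—Hierarchical federated learning, mobility, weight divergence, client-edge association, lower bounds.**

## I. Introduction

HFL saves long-distance communication by averaging client models at edge APs several times between two cloud aggregations [2], [3]. With non-i.i.d. labels, the price is a drift away from centralized training, known as weight divergence [4].

Mobility offers a way to reduce this drift, because a moving client can choose among the APs that it passes. Liu *et al.* [1, Theorem 1] bound the weight divergence by an upward (edge-to-cloud) divergence, a downward (client-to-edge) divergence and a remainder. Their framework ALPHA chooses associations to reduce the first two terms. Their analysis does not determine how small the weight divergence itself can be made.

This question raises three challenges. (1) *Cancellation over time:* imbalances in different rounds can offset each other, which per-round divergences cannot detect. (2) *Limited reach:* a long stretch of road has a random surplus of some labels that no single association can remove. (3) *Dispersal:* clients grouped together now will drift apart later.

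Our rule forms overlapping *teams* that are much longer than the reach of a client. Each team is nearly balanced as a whole, although its individual edge groups need not be. The main contributions are as follows.

- For every association schedule, we bound the weight divergence by the label exposure. For small step sizes, one family of losses attains the bound within $O(\sqrt C)$ for all schedules (Theorem 1).
- For periodic mobility on a common cycle, we prove matching bounds of order $E^{5/3}/N^{2/3}$ under the conditions in the abstract. The lower bound covers offline rules, and the upper bound is attained online (Theorems 2 and 3).
- On a long cycle with nondegenerate labels, adding up per-round upward divergences certifies at best order $E^2/N$. Rules that ignore labels incur at least order $E^{7/4}/\sqrt N$ (Proposition 1).

Section II gives the model and the new bound. Section III analyzes the trajectories, and Section IV treats offline and online control. Sections V and VI contain comparisons and related works. Section VII concludes, and the longer proofs are in the appendices.

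## II. Preliminaries

### A. Federated Learning

There are $n$ clients with equal amounts of data, $m$ APs and $C$ classes. Client $i$ has label distribution $d_i$ and loss $L_i=\sum_k d_i(k)F_k$. Put
$$\hat d=\frac1n\sum_i d_i,\qquad u_i=d_i-\hat d,\qquad L=\frac1n\sum_iL_i .$$
Unmarked norms are Euclidean.

In an edge round, each client takes $I$ exact gradient steps of size $\eta$ and uploads to one AP. It then restarts from the average of the models uploaded there. We write $W_e$ for this averaging in round $e$. It is a stochastic matrix and an orthogonal projection.

After $E\ge2$ edge rounds, the cloud averages the edge models in proportion to their loads, as in [2], [5]. This agrees with the weights $1/m$ of [1] when the loads are equal. Let $\omega^g$ be the cloud model after $g$ cloud rounds, and $\bar\omega^g$ the result of $gEI$ gradient steps on $L$.

### B. Client Mobility Model

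We use the periodic pattern of [1, Eq. (12)] with a common cycle $\mathbb Z_m$ and a common stay probability $p\in[0,1)$. Clients start at independent uniform APs. In each slot, each client independently stays with probability $p$ and otherwise advances by one AP.

An edge round has $\tau$ slots. Let $X_i^e$ be the position after round $e$, lifted to $\mathbb Z$. In round $e$, client $i$ must upload to one of $X_i^{e-1},\dots,X_i^e$. Define
$$s=n/m,\qquad R=\tau(1-p),\qquad N=sR,\qquad \ell=\ln(nE).$$

An *offline rule* may use all label distributions, independent randomness, and all trajectories up to the end of the current round. This includes the information used by problem $\mathcal P1$ of [1] in each round. For $p=0$ it includes the entire future. An *online rule* decides irrevocably in each slot, without seeing later slots.

### C. Problem Formulation

As in [1], we assume that:

1. every $\nabla F_k$ is $\lambda$-Lipschitz;
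2. $\|\nabla F_k\|\le\delta$ for every $k$.

Within a cloud round, define the *label exposure* $\xi^e=(\xi_i^e)_i$ by
$$\xi^0=0,\qquad \xi^e=W_e(\xi^{e-1}+u). \tag{1}$$
Thus $\xi_i^e\in\mathbb R^C$ is the excess of each class in the training history of the model held by client $i$. Put
$$\mathcal A=\sum_{e<E}\frac1n\sum_i\|\xi_i^e\|_1,\qquad \mathcal Q=I^2\mathcal A+\frac{EI(I-1)}{2n}\sum_i\|u_i\|_1 .$$

**Theorem 1:** Let $\zeta=1+\eta\lambda$. If the $F_k$ are convex and $\eta\lambda\le2$, one may take $\zeta=1$. For any mobility and every association schedule,
$$\|\omega^g-\bar\omega^g\|\le\zeta^{EI}\left(\|\omega^{g-1}-\bar\omega^{g-1}\|+2\eta^2\lambda\delta\,\mathcal Q\right). \tag{2}$$
Conversely, let $\eta\lambda EI\le1$. There are losses satisfying 1) and 2), and a starting point $\omega^0=\bar\omega^0$, such that every schedule has
$$\|\omega^1-\bar\omega^1\|\ge\frac{\eta^2\lambda\delta\,\mathcal Q}{240\sqrt C}. \tag{3}$$

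*Proof:* See Appendix A. □

To compare with [1], let $\mathcal U_e=\frac1n\sum_i\|(W_eu)_i\|_1$ and $\mathcal D_e=\frac1n\sum_i\|u_i-(W_eu)_i\|_1$ be the normalized upward and downward divergences. The triangle inequality gives
$$\mathcal A\le\sum_{e=1}^{E-1}(E-e)\,\mathcal U_e,\qquad \frac1n\sum_i\|u_i\|_1\le\mathcal U_e+\mathcal D_e. \tag{4}$$
So (2) implies a bound of the form in [1], with weights of order $\eta^2$ and no remainder.

Only $\mathcal A$ depends on the association, so the control problem is to minimize $\mathbb E\mathcal A$. For this problem we assume that the labels are nondegenerate:

3. $V=\operatorname{span}\{u_i\}\ne\{0\}$, and $\frac1n\sum_i\langle u_i,v\rangle_+\ge\kappa>0$ for every unit vector $v\in V$.

For example, if each client holds one class and the classes are equally common, one can take $\kappa=1/(2C)$. Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\Theta$ depend only on $C$ and $\kappa$.

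## III. Mobility-Aware FL Framework

In this section we assume 3) and
$$n\ge m,\qquad c_0\ell\le R\le m/c_0, \tag{5}$$
where $c_0=c_0(C,\kappa)$ is sufficiently large.

### A. Mobility Trajectory Analysis

We work in the moving frame $Y_i^e=X_i^e-eR$. Its increments are independent and centered, with variance at most $R$ per round.

Fix an integer $h$ with $1\le h\le m/(10R)$. Cut the moving circle into $M=2\lfloor m/(2hR)\rfloor$ equal *blocks*. A block has length in $[hR,2hR]$ and nominal population $B=n/M\in[hN,2hN]$.

Each client independently draws a role: *even* with probability $1/4$, *odd* with probability $1/4$, and *free* otherwise. Put $\varepsilon=\kappa/200$.

**Lemma 1:** With probability at least $1-1/E$, the following hold at all round boundaries of a cloud round.

- **(G1)** Every arc of length $w\in[\sqrt{R\ell},m]$ holds at most $2sw$ clients, and at least $sw/8$ of each role.
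- **(G2)** $|Y_i^e-Y_i^{e'}|\le5\sqrt{|e-e'|R\ell}$ for all $i,e,e'$.
- **(G3)** In every block, the sum of $u_i$ over each role has norm at most $\varepsilon B/3$. Moreover, the free clients of the block satisfy $\sum\langle u_i,v\rangle_+\ge\kappa B/4$ for all unit $v\in V$.

*Proof:* At a fixed time, positions are independent and uniform. Chernoff's bound gives (G1), and Bernstein's inequality gives (G2).

The sums in (G3) have independent bounded terms and variance $O(B)$. Their means are $0$ and at least $0.45\kappa B$, respectively. Apply Bernstein's inequality to the coordinates of the first sum, and to the second on a $\kappa/100$-net of the unit sphere of $V$. By (G1), passing from the net to the sphere costs at most $0.03\kappa B$.

Since $B\ge R\ge c_0\ell$, a union bound completes the proof. □

### B. FL Framework Design

The basic operation is *chain averaging*. Let $b=\lfloor N/200\rfloor$. At the start of each round, rank a given set of clients by position, breaking ties by index. Fix integer cut points $q_j$ with gaps in $[b,2b]$. In round $e$, use the groups
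$$G_j^e=\{\text{clients with rank in }(q_{j-1},q_{j+1}]\},\qquad j\equiv e \pmod 2 .$$

For a team $T$, the cut points run from $0$ to $|T|$, and an end group may consist of a single gap. For the whole cycle, we rank all periodic copies of the clients on the line and use an even number of gaps per period. Two copies exchange ranks when one overtakes the other.

**Lemma 2:** Under (G1) and (G2), $G_j^{e+1}$ consists of exactly $q_j-q_{j-1}$ members of $G_{j-1}^e$ and $q_{j+1}-q_j$ members of $G_{j+1}^e$.

*Proof:* In one round, a rank changes by at most $40s\sqrt{R\ell}\le b$. Let $P^e(q)$ be the set of clients with rank at most $q$ in round $e$. Then
$$P^e(q_{j-2})\subset P^{e+1}(q_{j-1})\subset P^e(q_j)\subset P^{e+1}(q_{j+1})\subset P^e(q_{j+2}).$$
Ranks change by exchanges, so equally many clients cross a cut in each direction. The successive set differences therefore have the sizes of the gaps. □

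Chain averaging is thus an exact diffusion, although the clients move randomly. This suggests the right scale. A team of length $hR$ mixes in about $h^2$ rounds, and such teams can absorb all but about $1/(hN)$ of imbalance per client. The exposure should then be about $h^2+E/(hN)$, which is smallest near $h=(E/N)^{1/3}$. The next section makes this precise.

## IV. Design of Association Control

### A. Offline Scenario

**Theorem 2:** Assume 3), $n\ge m$ and $R\ge1$. Every offline rule, with any AP loads, satisfies
$$1+\frac{\mathbb E\mathcal A}{E}\gtrsim\Phi:=\min\left\{\left(\frac EN\right)^{2/3},\frac n{N^2}\right\}. \tag{6}$$

*Proof:* See Appendix B. □

### B. Online Scenario

Let $K=\Gamma h^2$, where $\Gamma$ is a large integer constant. The following rule uses only the labels and the positions at the start of each round.

---

**Algorithm 1: Team Control (one cloud round).**

Set $x=0$. Repeat the following *epoch* until the cloud round ends. After each edge round $e$, update $x\leftarrow W_e(x+u-r)$.

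1. *Residual.* Scan blocks $1,\dots,M$. Close a segment as soon as the sum of $u_i$ over its blocks has norm greater than $\varepsilon B$. Leftover blocks form a final segment. Let $r_i$ be the mean of $u$ over the segment of client $i$.
2. *Teams.* Put $z_i=u_i-r_i+x_i/K$, and let $S_a$ be the sum of $z$ over blocks $1,\dots,a$. In block $a$, set $\alpha_i=1$ for clients whose role is the parity of $a$, and $\alpha_i=0$ for the opposite parity. For free clients, choose $\alpha_i\in[0,1]$ as a vertex solution of
$$\sum_{i\in\text{block }a}\alpha_iz_i=S_a. \tag{7}$$
Clients with $\alpha_i=1$ join team $a$. The others join team $a-1\pmod M$.
3. For $K$ rounds, run chain averaging inside each team.
4. For $h^2$ rounds, run chain averaging on the whole cycle.

*Uploads.* In each round, dissolve any group that spans more than $R/4$. Regroup those clients, team by team, by intervals of length $R/4$. Greedily give every group its own AP, at most $R/4$ ahead of its foremost member. A client uploads on reaching this AP, or in the last slot if it does not reach it.

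If a step is infeasible, all clients upload in the last slot of each remaining round.

---

**Theorem 3:** Assume 3) and (5). For suitable $\Gamma$ and $h$, Algorithm 1 satisfies
$$\frac{\mathbb E\mathcal A}{E}\lesssim1+\min\left\{\left(\frac EN\right)^{2/3},\frac{n\ell}{N^2}\right\}. \tag{8}$$
With probability at least $1-1/E$, no AP serves more than $N$ clients in any round.

*Proof:* See Appendix C. □

Let $\Delta_{\rm off}$ and $\Delta_{\rm on}$ be the infima, over offline and online rules, of the worst-case value of $\mathbb E\|\omega^1-\bar\omega^1\|$. The worst case is over all losses satisfying 1) and 2) and all common starting points.

**Corollary 1:** Assume 3), (5), $I\ge2$ and $\eta\lambda EI\le1$. If $E\le n^{3/2}/N^2$, then both $\Delta_{\rm off}$ and $\Delta_{\rm on}$ are
$$\Theta\!\left(\eta^2\lambda\delta I^2\left(E+\frac{E^{5/3}}{N^{2/3}}\right)\right). \tag{9}$$
For larger $E$, both equal $\eta^2\lambda\delta I^2E(1+n/N^2)$ up to a factor $O(\ell)$.

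*Proof:* By 3) and $I\ge2$, we have $\mathcal Q=\Theta(I^2(\mathcal A+E))$. Also $\zeta^{EI}\le3$. Combine Theorems 1–3. □

## V. Performance Comparison

The comparison is analytical. Call a rule *label-blind* if it does not use the $d_i$ and treats clients symmetrically. Uploading at the last AP visited, as in [5], is such a rule.

**Proposition 1:** Assume 3), $n\ge m$ and $R\ge1$. There is $c=c(C,\kappa)>0$ with the following properties.

- (a) If $N\le c\sqrt n$, every rule has $\mathbb E\,\mathcal U_e\ge c/N$ in every round.
- (b) If $E\le c(m/R)^2$, every label-blind offline rule has $\mathbb E\mathcal A\ge cE^{7/4}/\sqrt N$.

*Proof:* See Appendix B. □

TABLE I. Expected exposure under 3) and (5), for $N\le c\sqrt n$ and $N\le E\le n^{3/2}/N^2$

| Approach | Order |
|---|---|
| Per-round bound (4), for any rule | $\Omega(E^2/N)$ |
| Any label-blind offline rule | $\Omega(E^{7/4}/N^{1/2})$ |
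| Algorithm 1 | $O(E^{5/3}/N^{2/3})$ |
| Any offline rule | $\Omega(E^{5/3}/N^{2/3})$ |

The first row limits what the per-round bound can certify, even when the upward divergence is minimized exactly. It is not a lower bound on the actual divergence of ALPHA.

## VI. Related Works and Discussion

*Weight divergence* under label skew was introduced by Zhao *et al.* [4]. Liu *et al.* [2] bounded the corresponding gap in HFL, and Wang *et al.* [3] introduced upward and downward divergences. The closest results are those of [1] and Chen *et al.* [5]. The latter handles mobility through a weighted sum of per-round upward gradient divergences. Both are upper bounds and do not identify the optimal order over association rules.

*Data-aware averaging* has been studied in decentralized learning. Our teams borrow the idea of label-balanced groups from D-Cliques [6]; see also [7]. Vogels *et al.* [8] and Versini *et al.* [9] describe how heterogeneity interacts with a fixed mixing matrix, and the exposure is a time-varying analogue of their bias terms. Takezawa *et al.* [10] refine the noise term of decentralized SGD using the whole spectrum. In our problem, the averaging must be chosen anew in each round from what mobility permits.

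*Proof techniques* are borrowed from several sources. Losses with a kink in the gradient appear in lower bounds for local SGD [11]. Chain averaging uses the pattern of odd-even merge-split sorting [12]. Rounding a vertex solution is standard in discrepancy theory [13], and the test functions follow the dual method for random matchings [14].

Theorem 1 applies to any mobility, but the control results need a common cycle and a common stay probability. Their constants are large and not optimized. Algorithm 1 needs AP capacity of order $N$, and we do not treat tighter bandwidth limits. For $p>0$, Theorem 2 does not cover rules that foresee later edge rounds.

## VII. Conclusion

For small step sizes, label exposure determines the worst-case weight divergence of every association schedule within $O(\sqrt C)$. Under the conditions of Corollary 1 and for $N\le E\le n^{3/2}/N^2$, the optimal divergence grows as $E^{5/3}$. An online rule attains this order by balancing long overlapping teams across many rounds.

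## Appendix A: Proof of Theorem 1

Let $T=EI$. Write $w_i^t$ and $v^t$ for the local and centralized iterates of a cloud round. Let $\Pi_t$ be the averaging after step $t$: the identity, an edge average, or finally the global average. For an array $y$, put $|y|=\frac1n\sum_i\|y_i\|$. Averaging does not increase $|y|$.

Define $x^0=0$ and $x^{t+1}=\Pi_t(x^t+u)$. Then $x^T=0$, and $x^{eI+l}=I\xi^e+lu$ for $e<E$ and $0\le l<I$. Put $\mathcal X_t=\frac1n\sum_i\|x_i^t\|_1$ and $\mathcal X=\sum_{t<T}\mathcal X_t$. We claim that
$$\mathcal X\le\mathcal Q\le5\mathcal X. \tag{10}$$
The first inequality is the triangle inequality. For the second, let $\Sigma=\sum_{l<I}\|I\xi_i^e+lu_i\|_1$. Pairing $l$ with $I-1-l$ gives $\Sigma\ge I(I-1)\|u_i\|_1/4$. Hence
$$I^2\|\xi_i^e\|_1\le\Sigma+I(I-1)\|u_i\|_1/2\le3\Sigma,$$
and (10) follows.

*Upper bound.* Let $J_t$ be the matrix with columns $\nabla F_k(v^t)$, and put $y_i^t=w_i^t-v^t+\eta J_tx_i^t$. The map $U_i=\mathrm{Id}-\eta\nabla L_i$ is $\zeta$-Lipschitz, and $U_i(v^t)=v^{t+1}-\eta J_tu_i$. By smoothness,
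$$U_i(w_i^t)=U_i(v^t+y_i^t)-\eta J_tx_i^t+\epsilon_i,\qquad\|\epsilon_i\|\le\eta^2\lambda\delta\|x_i^t\|_1 .$$
Therefore
$$y^{t+1}=\Pi_t\big[U_i(v^t+y_i^t)-U_i(v^t)+\epsilon_i\big]_i+\eta(J_{t+1}-J_t)x^{t+1}.$$
The columns of $J_{t+1}-J_t$ have norm at most $\eta\lambda\delta$, so
$$|y^{t+1}|\le\zeta|y^t|+\eta^2\lambda\delta(\mathcal X_t+\mathcal X_{t+1}).$$
Since $x^0=x^T=0$, unrolling this recursion and using (10) proves (2).

*Lower bound.* Write $\omega=(\omega',\omega_0)\in\mathbb R^C\times\mathbb R$, and define
$$\psi(r)=\frac r{1+\lambda r/\delta},\qquad \Psi(\omega)=\frac\lambda3\,\omega_0\,\psi(\|\omega\|),\qquad F_k(\omega)=\frac\delta4\langle \mathbf e_k-\hat d,\omega'\rangle+\Psi(\omega).$$
We have $0\le\psi'\le1$ and $r|\psi''|\le1$. Away from the origin, the Hessian of $\omega_0\psi(\|\omega\|)$ thus has norm at most $2\psi'+\max(\psi',r|\psi''|)\le3$. Its gradient is continuous and vanishes at the origin, so 1) holds. Also $\psi+r\psi'\le5\delta/(4\lambda)$, which gives 2).

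Start at the origin. The centralized run stays there, because $L=\Psi$. The local iterates have norm at most $\eta\delta T\le\delta/\lambda$, and in this ball $\partial\Psi/\partial\omega_0\ge\lambda\|\omega\|/6$. Averaging preserves the mean of the last coordinate, so
$$\|\omega^1\|\ge\frac{\eta\lambda}6\sum_{t<T}|w^t| .$$
Unrolling the local updates gives
$$\Big|w^t+\frac{\eta\delta}4(x^t,0)\Big|\le\eta\lambda\sum_{t'<t}|w^{t'}| .$$
Summing over $t$ and using $\eta\lambda T\le1$ yields $\frac{\eta\delta}4\sum_t|x^t|\le2\sum_t|w^t|$. Finally $|x^t|\ge\mathcal X_t/\sqrt C$, and (10) gives (3). □

## Appendix B: Proofs of Theorem 2 and Proposition 1

### A. Test Functions

By 3), some class $k$ has $\frac1n\sum_iu_i(k)^2\ge\kappa^2/C$. In this appendix, $u$ and $\xi$ denote that coordinate, so $|u_i|\le1$. Put
$$\langle y,y'\rangle=\frac1n\sum_iy_i\cdot y_i',\qquad \|y\|_{\mathbb E}^2=\mathbb E\langle y,y\rangle,\qquad A_e=\frac1n\sum_i\mathbb E|\xi_i^e| .$$
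Then $\mathbb E\mathcal A\ge\sum_{e<E}A_e$.

Let $H$ be a positive integer with $\Lambda=m/H\ge12$. For $0\le a<H$, let $\chi_a(y)=\sin^2(\pi y/\Lambda)$ on the arc $[a\Lambda,(a+1)\Lambda]$ of the circle, and $0$ elsewhere. Put
$$\beta_i^e=(\chi_a(Y_i^e))_a\in\mathbb R^H,\qquad Z_a^e=\sum_iu_i\chi_a(Y_i^e).$$

Since $\sum_iu_i=0$, the variable $Z=Z_a^e$ is a sum of independent centered terms bounded by $1$. The variance of $\chi_a(Y_i^e)$ is of order $1/H$. Hence $\mathbb EZ^2\gtrsim n/H\ge1$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2+\mathbb EZ^2$. Hölder's inequality gives
$$\sum_a\mathbb E|Z_a^e|\gtrsim\sqrt{Hn}. \tag{11}$$

For any exchangeable array $y$ with entries in $\mathbb R^H$, the identity $\sum_iu_i=0$ gives $\mathbb E(\sum_iu_iy_i(a))^2\le2n\,\mathbb Ey_1(a)^2$. Therefore
$$\sum_a\mathbb E\Big|\sum_iu_iy_i(a)\Big|\le\sqrt{2Hn}\,\|y\|_{\mathbb E}. \tag{12}$$

The map $(\chi_a)_a$ is $O(1/\Lambda)$-Lipschitz and has an $O(1/\Lambda^2)$-Lipschitz derivative. Consequently,
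$$\begin{gathered}\|\beta^e-\beta^{e'}\|_{\mathbb E}\lesssim\frac{\sqrt{|e-e'|R}}\Lambda,\qquad \big\|\mathbb E[\beta_i^e-\beta_i^{e-1}\mid\text{past}]\big\|\lesssim\frac R{\Lambda^2},\\ \|(\mathrm{Id}-W_e)\beta^e\|_{\mathbb E}\lesssim\frac R\Lambda .\end{gathered}\tag{13}$$
For the last bound, compare $\beta_i^e$ with the value of the same map at the client's AP. That value is constant on each group, and the AP is within distance $X_i^e-X_i^{e-1}$, whose second moment is at most $2R^2$.

The same bounds hold for a scalar function $\sum_a\pm\chi_a$. For the conditional expectation, the signs must be determined by the past.

### B. Proof of Theorem 2

We may assume that $\Phi$ exceeds a large constant. Since $\Phi NR\le m$, we can choose $\Lambda\in[\Phi NR/2,\Phi NR]$. Let $t=\lfloor N\Phi^{3/2}/2\rfloor\le E/2$. Then $tR/\Lambda^2\le2/\sqrt\Phi$.

Fix $e_0\in\{0,\dots,E-1-t\}$, and put $\varphi_i^e=\sum_a\operatorname{sign}(Z_a^{e_0})\chi_a(Y_i^e)$. By (11)–(13), for $e_0\le e\le e_0+t$,
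$$\mathbb E\langle\varphi^e,u\rangle\gtrsim\sqrt{H/n}=\frac1{\sqrt{s\Lambda}}\ge\frac1{N\sqrt\Phi}. \tag{14}$$

Let $y^e=(\mathrm{Id}-W_e)(\xi^{e-1}+u)$. By Pythagoras,
$$\langle y^e,y^e\rangle=\langle\xi^{e-1}+u,\xi^{e-1}+u\rangle-\langle\xi^e,\xi^e\rangle .$$
With $\bar A=\frac1E\sum_{e<E}A_e$, telescoping gives
$$\sum_{e=1}^{E-1}\|y^e\|_{\mathbb E}^2\le E(2\bar A+1). \tag{15}$$

Recursion (1) also gives
$$\begin{aligned}\langle\varphi^e,u\rangle={}&\langle\varphi^e,\xi^e\rangle-\langle\varphi^{e-1},\xi^{e-1}\rangle\\&-\langle\varphi^e-\varphi^{e-1},\xi^{e-1}\rangle+\langle(\mathrm{Id}-W_e)\varphi^e,y^e\rangle .\end{aligned}$$
For $e>e_0$, the signs and $\xi^{e-1}$ are independent of the moves in round $e$. By (13), the expectations of the last two terms are $O(A_{e-1}/t)$ and $O(\|y^e\|_{\mathbb E}/(\Phi N))$.

Sum over $e_0<e\le e_0+t$. The first two terms telescope, and their expectation is at most $A_{e_0}+A_{e_0+t}$. Now sum over the at least $E/2$ values of $e_0$. By (14), (15) and Cauchy–Schwarz,
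$$\frac{Et}{N\sqrt\Phi}\lesssim E\bar A+\frac{Et}{\Phi N}\sqrt{2\bar A+1}.$$
Equivalently, $1\lesssim\bar A/\Phi+\sqrt{(2\bar A+1)/\Phi}$. Hence $\bar A+1\gtrsim\Phi$. □

### C. Proof of Proposition 1

(a) Choose $\Lambda\in[\Phi_0NR/2,\Phi_0NR]$ for a large constant $\Phi_0$. This is possible when $N\le c\sqrt n$. Define $\varphi^e$ using the signs of $Z_a^e$. Then
$$\langle\varphi^e,u\rangle\le\mathcal U_e+\langle(\mathrm{Id}-W_e)\varphi^e,u\rangle .$$
In expectation, the left side is $\Omega(1/(N\sqrt{\Phi_0}))$ and the last term is $O(1/(N\Phi_0))$. This proves (a).

(b) Let $t=\lfloor E/2\rfloor$. Choose $\Lambda$ with $R\sqrt t/\Lambda\in[\nu,2\nu]$, where $\nu$ is a small constant. Fix $e_0$ with $e_1=e_0+t<E$. Put $\beta=\beta^{e_1}$, and $P_e=W_{e_1}\cdots W_e$ for $e_0<e\le e_1$.

Apply $W_e,W_{e+1},\dots$ successively to $\beta^{e-1}$. Let $\epsilon_j$ be the $\|\cdot\|_{\mathbb E}$-distance from $\beta^j$ after round $j$. Pythagoras and (13) give
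$$\epsilon_j^2\le\big(\epsilon_{j-1}+O(R/\Lambda^2)\big)^2+O(R^2/\Lambda^2).$$
So $\epsilon_{e_1}\lesssim\nu$, and (13) yields $\|P_e\beta-\beta\|_{\mathbb E}\lesssim\nu$. Since $P_e$ is a contraction,
$$\|P_e^\top\beta-\beta\|_{\mathbb E}^2\le2\,\mathbb E\langle\beta,\beta-P_e\beta\rangle\lesssim\nu .$$

For a label-blind rule, $P_e^\top\beta-\beta$ is exchangeable. Also $\xi^{e_1}-P_{e_0+1}\xi^{e_0}=\sum_eP_eu$. For small $\nu$, (11) and (12) therefore give
$$A_{e_0}+A_{e_1}\ge\frac1n\sum_a\mathbb E\Big|\sum_e\sum_iu_i(P_e^\top\beta)_i(a)\Big|\gtrsim t\sqrt{H/n}\gtrsim\frac{E^{3/4}}{\sqrt N}.$$
Summing over $e_0$ proves (b). □

## Appendix C: Proof of Theorem 3

We take $h\ge h_0$ and choose the constants in the order $\Gamma$, $h_0$, $c_0$. In parts A and B we work on the event of Lemma 1, and $\lesssim$ hides only absolute constants.

During an epoch, a client moves at most $D=5h\sqrt{2\Gamma R\ell}$ in the moving frame. For large $c_0$, this is less than a block length. Put
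$$\theta=\sqrt{\Gamma\ell/R}+1/h .$$
Let $\|y\|_\infty=\max_i\|y_i\|$. Let $\|y\|_*$ be the largest norm of a sum of $y_i$ over a cyclic interval of current ranks.

### A. The Two Averaging Phases

Team $a$ starts inside blocks $a$ and $a+1$, and contains every client there whose role is the parity of $a$. Its size is therefore between $B/4$ and $4B$.

Trim the union of these two blocks by $D$ at each end. Throughout the epoch, each arc of length $R/4$ in the trimmed part holds at least $N/32>4b$ team members. At most $4sD$ members lie beyond either trimmed end.

Call a group of team $T$ *inner* if its ranks lie in $(4sD,|T|-4sD]$. An inner group lies in the trimmed part and has at most $4b$ members. It thus spans at most $R/4$ and is never dissolved. The members outside inner groups form an $O(\theta)$ fraction of the team. Groups in Step 4 are likewise never dissolved.

The uploads are feasible. An arc of length $R$ contains at most $2N/b$ intact groups, and meets $O(1)$ regrouped sets from each of $O(1)$ teams. Each group therefore has at least $R/4$ candidate APs and $O(1)$ competitors. Its AP is at most $R/2$ ahead of every member, and by (G2) each member travels that far. By (G1), every load is at most $N$.

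**Lemma 3:** Let $\|y\|_\infty\le1$ on a team $T$, with mean $\bar y$. Let $y'$ result from $t\ge1$ consecutive averagings of Step 3. Then
$$\sum_{i\in T}\|y_i'-\bar y\|\lesssim B\,(h/\sqrt t+\theta).$$

*Proof:* The case $t=1$ is trivial. The averagings are orthogonal projections, so their squared changes sum to at most $|T|$. Some averaging after the first therefore has squared change at most $|T|/(t-1)$.

Just before it, the array is constant on inner groups. By Lemma 2, two consecutive inner groups with values $f,f'$ each give at least $b$ members to one new inner group. That group contributes at least $b\|f-f'\|^2/2$ to the squared change.

There are $O(h)$ such pairs. By Cauchy–Schwarz, all inner values lie within $O(h/\sqrt t)$ of each other. The remaining members form an $O(\theta)$ fraction and have norm at most $1$. The bound thus holds at that time, and later averaging preserves it. □

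**Lemma 4:** Suppose that $\sum\|y_i\|\le\mu B$ over every cyclic interval of $\lceil B\rceil$ ranks. Let $y'$ result from $t\le h^2$ consecutive averagings of Step 4. Then $\|y'\|_*\le\|y\|_*+O(\mu B)$. If $t=h^2$, then also $\|y'\|_\infty\lesssim\mu$.

*Proof:* By Lemma 2, after the first averaging the group values evolve by the nearest-neighbor walk on $\mathbb Z$ with conductances $q_{j+1}-q_j\in[b,2b]$. We use the standard Gaussian upper bound [15], [16, Ch. 6]: for conductances on $\mathbb Z$ within a factor $2$ of each other, there is an absolute constant $c_1$ such that
$$p_t(j,j')\le\frac{c_1}{\sqrt{t+1}}\exp\left(-\frac{(j-j')^2}{c_1(t+1)}\right).$$

Split the ranks into windows of $\lceil B\rceil$ clients. Each window covers $\Theta(h)$ groups. For $t=h^2$, the $w$-th window away from a given client contributes $O(\mu)\exp(-\Omega(w^2))$ to its value. Summing over $w$ gives the bound on $\|y'\|_\infty$.

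By reversibility, group totals are transported by the same kernel. For $t\le h^2$, the $w$-th window away from a rank cut sends mass of norm $O(\mu B)\exp(-\Omega(w^2))$ across it. Summing at both ends of an interval gives the bound on $\|y'\|_*$. □

### B. The Epoch Invariant

We always have $x_i\in V$ and $\sum_ix_i=0$. We show by induction that, at the start of each epoch,
$$\|x\|_\infty\le\varepsilon K,\qquad\|x\|_*\le\varepsilon KB. \tag{16}$$

*Step 1.* By (G3), each block sum of $u$ has norm at most $\varepsilon B$. Every running sum within a segment therefore has norm at most $2\varepsilon B$. A segment has at least $B/4$ clients, so $\|r_i\|\le8\varepsilon$.

The sum of $u-r$ vanishes on each segment, so its prefix sums over blocks have norm at most $4\varepsilon B$. Together with (16), this gives
$$\|z_i-u_i\|\le9\varepsilon,\qquad \|S_a\|\le5\varepsilon B .$$
Since clients move less than a block length, we also have $\|u-r\|_*\lesssim B$ throughout the epoch.

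*Step 2.* In (7), the free clients must supply a vector of $V$ with norm at most $(5+1+18)\varepsilon B=24\varepsilon B$. The convex set of vectors that they can supply has support function
$$\sum_{\text{free }i}\langle z_i,v\rangle_+\ge\kappa B/4-18\varepsilon B=32\varepsilon B$$
at every unit $v\in V$. So (7) is feasible.

A vertex solution has at most $C$ fractional coordinates. The clients that block $a$ gives to team $a$ therefore have total $S_a+\epsilon_a$, with $\|\epsilon_a\|\le2C$. It follows that the sum of $z$ over team $a$ is $\epsilon_a-\epsilon_{a+1}$.

*Step 3.* After $K$ rounds, the sum of $x$ over team $a$ is $K(\epsilon_a-\epsilon_{a+1})$. Apply Lemma 3 to the initial $x$ and to each of the $K$ injections of $u-r$. By linearity, every team satisfies
$$\sum_{i\in T}\|x_i\|\lesssim CK+B\big(h\sqrt K+\theta K\big)=\theta'KB,\qquad\theta':=\frac CB+\frac1{\sqrt\Gamma}+\theta .$$

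A rank interval consists of consecutive whole teams, whose totals telescope, and parts of $O(1)$ other teams. Hence $\|x\|_*\lesssim\theta'KB$. An interval of $\lceil B\rceil$ ranks meets $O(1)$ teams, so $x$ satisfies the hypothesis of Lemma 4 with $\mu\lesssim\theta'K$.

*Step 4.* Apply Lemma 4 to this $x$. Each of the $h^2$ further injections of $u-r$ adds $O(1)$ to $\|x\|_\infty$. By Lemma 4 with $\mu=O(1)$, it adds $O(B)$ to $\|x\|_*$. At the end of the epoch,
$$\|x\|_\infty\lesssim(\theta'+1/\Gamma)K,\qquad\|x\|_*\lesssim(\theta'+1/\Gamma)KB .$$
Taking $\Gamma$, $h_0$ and $c_0$ large enough restores (16).

Each round increases $\|x\|_\infty$ by at most $3$. Thus $\|x\|_\infty\lesssim\Gamma h^2$ at all times, including during an unfinished last epoch.

### C. The Residual

The difference $\xi-x$ follows recursion (1) with $r$ in place of $u$. Its mean norm therefore grows by at most $\frac1n\sum_i\|r_i\|$ per round. We bound the expectation of this quantity without conditioning on Lemma 1.

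Reveal the clients block by block, and split each block sum of $u$ into a martingale difference and its conditional mean. The martingale differences have total variance at most $\sum_i\|u_i\|^2\le2n$.

When $j$ blocks remain, the conditional mean is the sum over those blocks divided by $j$. Its $L^2$ norm is at most $\sqrt{2n/(Mj)}$. The sum of the norms of all conditional means thus has $L^2$ norm at most $2\sqrt{2n}$.

Segments end at stopping times, so their sums $\Sigma_1,\Sigma_2,\dots$ satisfy
$$\mathbb E\sum_j\|\Sigma_j\|^2\le2\cdot2n+2\cdot8n=20n .$$
Every closed segment has $\|\Sigma_j\|>\varepsilon B$, and the leftover sum is minus the total of the closed ones. Hence
$$\mathbb E\,\frac1n\sum_i\|r_i\|=\frac1n\,\mathbb E\sum_j\|\Sigma_j\|\le\frac{40}{\varepsilon B}.$$

Outside the event of Lemma 1, we use $\mathcal A\le2E^2$. Altogether,
$$\frac{\mathbb E\mathcal A}E\lesssim h^2+\frac E{hN}. \tag{17}$$

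Now suppose that $h\ge h_1:=\lceil c_2\sqrt{n\ell}/N\rceil$, where $c_2=c_2(C,\kappa)$ is large. By Hoeffding's inequality and a union bound, with probability at least $1-1/E$ no prefix sum of $u$ over blocks has norm greater than $\varepsilon B$ at the start of a given epoch. In that case $r=0$. The last term of (17) can then be replaced by $O(1)$.

Finally, choose
$$h=\max\big\{h_0,\ \min\{\lceil(E/N)^{1/3}\rceil,\ h_1\}\big\}.$$
By (5), $hR/m\lesssim R/m+\sqrt{\ell/n}\lesssim1/c_0$, so $h\le m/(10R)$ as required. This proves (8). □
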